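# Inferring the Capability Types of Stronger Teammates in Cooperative Monte Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a capability type structure (Jin et al., 2023), a player holds beliefs only over the types it can simulate, so all stronger teammates look alike. This work asks how far above its own type a player can in fact see. We answer the question for Monte Carlo planners that choose between two actions, where a type is a number of rollouts and the distribution of states is unknown. Suppose that close decisions occur at a fixed rate, and that an observer with $m$ rollouts per state must tell a teammate of type $n\gg m$ from one of type $3n$. If the players share a random seed, $\Theta((n/m)^3)$ observed decisions are necessary and sufficient, and five rollouts per state eventually identify every stronger type. If rollouts are private, the number of decisions is $\exp(\Theta((n/m)^{1/3}))$, up to a limit of $n=\Theta(m^4)$. Beyond this limit, no amount of observation suffices. We also determine how these bounds depend on the rate of close decisions.

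## 1 Introduction

Members of an ad hoc team often differ in how much they can compute or sense before acting. Jin et al. (2023) model such teams with ordered capability types, where a player can evaluate the policy of any type up to its own. Their capability type structures let players infer each other's types consistently. Each player's belief covers only the types that it can evaluate, and a player treats any stronger teammate as its equal.

This leaves one direction of inference open. A novice deciding whether to hand over a hard decision would like to know whether its teammate is slightly stronger or far stronger. The novice cannot reproduce any one of the teammate's decisions, but it sees many of them. *How far above its own type can a player hold correct beliefs?*

We give matching upper and lower bounds when capability is a budget of Monte Carlo rollouts. As in the work of Jin et al., there is an exact setting and a noisy setting, which here correspond to shared and private rollouts. The table gives the results for a fixed, small rate of close decisions, where $C$ is a constant and $m$, $n/m$ and $T$ are large.

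| Rollouts | Decisions needed to tell $n$ from $3n$ | Strongest type within reach after $T$ decisions |
|---|---|---|
| Shared | $\Theta((n/m)^3)$ | $\Theta(m\,T^{1/3})$ |
| Private | $\exp(\Theta((n/m)^{1/3}))$ if $n\le m^4/C$; infinite if $n\ge Cm^4$ | $\Theta(m\min\{m,\log T\}^3)$ |

In both settings, inference reaches far beyond simulation. With private rollouts, the optimal observer learns about a much stronger teammate by simulating many copies of a type *weaker* than itself.

## 2 Related Work

Type-based methods for ad hoc teamwork score each candidate type by evaluating a model of its behavior (Albrecht et al., 2016; Mirsky et al., 2022). Recent methods for estimating a partner's capabilities do the same (Tisnikar et al., 2026; Ye et al., 2026). Jin et al. (2023) account for the observer's own limits by truncating its beliefs. Guid et al. (2008) give empirical evidence that a chess engine can rank players stronger than itself. We know of no earlier bound on how much stronger an identifiable teammate can be.

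Our private setting is related to learning binomial mixtures. From $T$ coins tossed $m$ times each, the distribution of their biases can be estimated to Wasserstein error of order $\max\{1/m,1/\sqrt{m\log T}\}$ over a wide range of parameters, and this is optimal (Tian et al., 2017; Vinayak et al., 2019). That accuracy resolves the close decisions of type $n$ only when $n=O(m\min\{m,\log T\})$. We cube the second factor. Polynomial statistics have also been used recently to estimate majority-vote accuracy (arXiv:2612.48663) and to test whether partners resemble the observer (arXiv:2612.38196). In our problem, the unknown is the size of the vote itself.

Several of our tools are borrowed. Unbiased estimation of Chebyshev polynomials, and its duality with moment matching, are established methods (Wu and Yang, 2019; Ferreira Pinto and Harms, 2024). Polyanskiy et al. (2017) use such duality and complex analysis to obtain a cube-root exponent for noisy population recovery. Comparing a sample that an algorithm used with one that it did not use is the basis of tracing attacks (Dwork et al., 2015). We extend that comparison to a third-order identity that reveals the sample size.

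## 3 Background and Setting

### 3.1 Monte Carlo Capability Types

We consider one observer and one teammate, and count only the teammate's turns. The teammate has two actions, $+1$ and $-1$. A **rollout** simulates both actions from the current state and returns the one that did better, breaking ties at random. Its mean $\theta\in[-1,1]$ is the **gap** of the state. For win/lose returns, $\theta=Q(s,+1)-Q(s,-1)$.

The gap $\theta_t$ may depend arbitrarily on the past. Given the past and $\theta_t$, distinct rollouts at step $t$ are independent. Capability types are odd positive integers, and type $n$ plays the majority of $n$ rollouts:
$$a=\operatorname{sign}(\xi_1+\dots+\xi_n).$$

Let $F_n(\theta)$ be the mean of $a$, and let $e_n(\theta)=(1-F_n(\theta))/2$ be the probability that $a=-1$. Then $e_n(-\theta)=1-e_n(\theta)$. We use the standard facts
$$F_n'(\theta)=\kappa_n(1-\theta^2)^{(n-1)/2},\qquad \sqrt{n/2}\le\kappa_n\le\sqrt n, \tag{1}$$
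$$e_n(\theta)\le e^{-n\theta^2/2}\quad\text{for }\theta\ge0, \tag{2}$$
where $\kappa_n=n2^{1-n}\binom{n-1}{(n-1)/2}$. Note that $F_n'(\theta)/n$ is the probability that $n-1$ rollouts tie.

### 3.2 Capability-Feasible Inference

An observer with **budget** $m$ sees each action and may draw $m$ rollouts per state. It has no other information about the gaps or their distribution. In particular, it cannot return to an old state to draw more rollouts. We consider two settings.

- With **shared rollouts**, the stream $\xi_1,\xi_2,\dots$ comes from a public seed and is generated in order. The observer may divide its budget between a prefix of this stream and fresh rollouts. Stronger types can then reproduce the actions of weaker types exactly.
- With **private rollouts**, all of the observer's rollouts are fresh. This models independent seeds or separate sensors.

No observer can learn a type from states in which all types behave alike, so we must assume that some decisions are close.

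**Definition 3.1.** A state is a **close call** for type $n$ if $1/4\le\sqrt n|\theta|\le1/2$. A gap process is **$\delta$-informative** for $n$ if, conditionally on the past, each state is a close call with probability at least $\delta$. An observer **separates** $n$ from $3n$ in $T$ steps if, under either type and every such process, it names the true type with probability at least $3/4$. The least such $T$ for budget $m$ is denoted $T_{\rm sh}(m,n,\delta)$ with shared rollouts and $T_{\rm pr}(m,n,\delta)$ with private rollouts.

**Lemma 3.2.** *At a close call for $n$, every type $c\notin(n/3,3n)$ satisfies $|e_c(\theta)-e_n(\theta)|\ge1/120$.*

An observer that knew the $Q$ function would therefore separate the two types in $O(1/\delta)$ steps, for every $n$. Any further difficulty is due to the budget.

Throughout, $C$ denotes a sufficiently large absolute constant whose value may change between occurrences. All proofs are deferred to the appendix.

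## 4 Inference Above One's Own Type

### 4.1 Inference With Shared Rollouts

A single rollout affects the teammate's action only when the other $n-1$ rollouts tie. Given a tie, any two of those rollouts have correlation $-1/(n-2)$, whatever the gap. The observer cannot see the ties, but it can isolate their contribution in expectation.

Let $m\ge5$ and $h=\lfloor m/5\rfloor$. Let $X_1,X_2,X_3$ be the averages of the first three blocks of $h$ shared rollouts. Let $Y_1,Y_2$ be the averages of two blocks of $h$ fresh rollouts. After seeing action $a$, the observer computes
$$U=\mathbf 1\{|Y_2|\le3/\sqrt h\}\;a\,(X_1-Y_1),\qquad V=-UX_2X_3 .$$
The indicator discards easy states, which would add variance. After $T$ steps, the estimate is
$$\hat n=2+\frac{\sum_{t\le T}U_t}{\sum_{t\le T}V_t}.$$

**Theorem 4.1 (Correctness, shared rollouts).** *If the teammate has type $n\ge3h$, then for every gap*
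$$\mathbb E[U\mid\theta]=(n-2)\,\mathbb E[V\mid\theta].$$
*Suppose further that, conditionally on the past, each gap satisfies $|\theta_t|\le1/\sqrt n$ with probability at least $\delta>0$. Then $\hat n\to n$ almost surely. For $0<\eta\le1$ and $T\ge C(n/m)^3/(\delta\eta)^2$, we have $|\hat n-n|\le\eta n$ with probability at least $3/4$.*

Types below $3h$ can be simulated outright from the same rollouts. If the fresh rollouts come from a second public seed, each player can also recompute the sums of every weaker observer. These sums then form an exact capability type structure, in which reduction discards the sums for larger budgets. Even a budget of five yields a public estimate that converges to any type $n\ge3$.

Our next result shows that this estimator is optimal in all three parameters.

**Theorem 4.2 (Optimality, shared rollouts).** *If $m\ge5$, $\delta\le1/C$ and $n\ge Cm\log(1/\delta)$, then*
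$$T_{\rm sh}(m,n,\delta)=\Theta\big((n/m)^3/\delta^2\big).$$

### 4.2 Inference With Private Rollouts

With private rollouts, the statistic $U$ has mean zero. The observer must instead judge the teammate by the quality of its choices.

#### 4.2.1 Losses for Stronger Types

Call $x=a\theta$ the **advantage** of the observed action. An independent player of type $c$ would have chosen the other action with probability $e_c(x)$. An observer that knew $\theta$ could charge type $c$ the Brier loss $e_c(x)^2$. If the true type is $n$, then
$$\mathbb E[e_c(x)^2\mid\theta]=e_n(\theta)(1-e_n(\theta))+(e_c(\theta)-e_n(\theta))^2, \tag{3}$$
so the true type has the smallest expected loss.

Our observer estimates this loss as follows. It fixes $k\le m$ and lets $j$ be the largest odd integer at most $m/k$. It simulates $k$ independent players of type $j$, and records $Z_i=1$ if the $i$-th agrees with $a$ and $Z_i=-1$ otherwise. Given $\theta$ and $a$, these signs are independent with mean $z=F_j(x)$. For $c>m/2$, it charges
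$$\ell(c)=\sum_{l=0}^k g_{c,l}\,Z_1\cdots Z_l .$$
This is an unbiased estimate of the polynomial $g_c(z)=\sum_l g_{c,l}z^l$ constructed in Lemma A.1. For $c\le m/2$, the observer reuses its rollouts to simulate two independent players of type $c$. It sets $\ell(c)=1$ if both disagree with $a$, and $\ell(c)=0$ otherwise.

The reason this works is an endpoint effect. One player of type $j$ responds to advantages of order $\sqrt{k/m}$. A polynomial of degree $k$ sharpens this resolution by a factor of $k$ inside an interval, but by $k^2$ at an endpoint. A strong teammate almost never takes a clearly worse action, so zero is effectively an endpoint of the range of $x$. The resolution is therefore $1/\sqrt{mk^3}$, which is the scale of a close call for type $mk^3$.

#### 4.2.2 Tempered Belief Updates

We insert these losses into the tempered update of Jin et al. (2023), now ranging over all types up to some $K\ge m$. Starting from $B=0$,
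$$B[c]\leftarrow B[c]+\ell(c),\qquad P_t(c)\propto\exp(-B[c]/\tau(t)),$$
where $\tau(t)>0$ is the temperature.

**Theorem 4.3 (Correctness, private rollouts).** *Let $0<\beta\le1/2$, and suppose that $k=\lceil C(K/m)^{1/3}\log(1/\beta)\rceil$ is at most $m$. Then $|\ell(c)|\le5\cdot6^k$ for all $c\le K$. If the teammate has type $n\le K$, then for every gap and every $c\le K$,*
$$\mathbb E[\ell(c)-\ell(n)\mid\theta]\ge(e_c(\theta)-e_n(\theta))^2-\beta. \tag{4}$$
*In particular, if the gaps are $\delta$-informative for $n$, $\beta=\delta/28800$ and $\tau(t)=o(t)$, then $P_t(c)\to0$ almost surely for every $c\notin(n/3,3n)$.*

#### 4.2.3 The Limit of Inference

No other method of inference reaches further, apart from constants.

**Theorem 4.4 (Optimality, private rollouts).** *Let $\delta\le1/16$ and $n\ge Cm$, and put $D=(n/m)^{1/3}\log(1/\delta)$.*

1. *If $D\le m/C$, then $T_{\rm pr}(m,n,\delta)\le e^{CD}$.*
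2. *In all cases, $T_{\rm pr}(m,n,\delta)\ge e^{D/C}$.*
3. *If $D\ge Cm$, then $T_{\rm pr}(m,n,\delta)=\infty$. In fact, there are two i.i.d. $\delta$-informative gap processes, one for each type, under which the observer's data have exactly the same law.*

When $m\ge C\log(1/\delta)$, the strongest type that can ever be separated thus has order $m^4/\log^3(1/\delta)$. When $\delta\le e^{-Cm}$, no type above $Cm$ can be separated. Truncating beliefs at one's own type is therefore right up to a constant factor if rollouts are private and close calls may be exponentially rare.

## 5 Conclusion

This work determines how far above its own type a Monte Carlo player can infer a teammate's capability. Given a steady supply of close calls, a shared seed brings every type within reach in polynomial time. With private rollouts, the reach grows as the cube of the logarithm of time and stops at the fourth power of the observer's budget.

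Our results concern flat Monte Carlo planning with two actions, and we have not optimized the constants or run experiments. The corresponding limits for adaptive tree search and for depth-bounded types remain open.

## Appendix A: Deferred Proofs

We use two classical results.

**Chebyshev growth** (Rivlin, 1974). Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. Suppose a polynomial $P$ of degree at most $d$ is bounded in absolute value by $M$ on an interval of length at least $b$. Then at any real point within distance $r$ of that interval,
$$|P|\le M\,\mathsf T_d(1+2r/b)\le M\exp\big(2d\sqrt{r/b}\big). \tag{5}$$
Also, $\mathsf T_d(1+2r)=\cosh(2d\operatorname{arsinh}\sqrt r)\ge\frac12e^{d\sqrt r}$ for $0\le r\le1$.

**Bonami's inequality** (O'Donnell, 2014, Chapter 9). Write $y_S=\prod_{i\in S}y_i$. A function $f=\sum_S\hat f(S)y_S$ on the uniform Boolean cube satisfies $\|f\|_4^2\le\sum_S3^{|S|}\hat f(S)^2$.

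### Proof of Lemma 3.2

By symmetry, take $\theta>0$, and put $u=\sqrt n\,\theta\in[1/4,1/2]$. Integrating (1) and using Bernoulli's inequality gives
$$\sqrt{c/2}\;\theta\,(1-c\theta^2/6)\le F_c(\theta)\le\sqrt c\,\theta .$$
If $c\le n/3$, then $F_n-F_c\ge u\big(\frac{23}{24\sqrt2}-\frac1{\sqrt3}\big)\ge0.07u$. If $c\ge3n$, then $F_c\ge F_{3n}$ by Condorcet's jury theorem, so $F_c-F_n\ge u\big(\frac78\sqrt{3/2}-1\big)\ge0.07u$. In both cases, $|e_c-e_n|\ge0.07/8\ge1/120$. ∎

### Proof of Theorem 4.1

Fix $\theta$, and let $J$ be the indicator in $U$. It is independent of the other factors. By linearity and exchangeability, it suffices to compute the means of $a(\xi_1-\xi')$ and $a(\xi_1-\xi')\xi_2\xi_3$, where $\xi'$ is fresh.

Condition on $\xi_2,\dots,\xi_n$. If they do not tie, then $a$ is determined, and $a(\xi_1-\xi')$ has mean zero. If they tie, then $a=\xi_1$, and the mean is $1-\theta^2$. Given a tie, expanding $(\xi_2+\dots+\xi_n)^2=0$ shows that $\xi_2\xi_3$ has mean $-1/(n-2)$. Hence
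$$\mathbb E[U\mid\theta]=(n-2)\,\mathbb E[V\mid\theta]=\Pr(J=1)\,(1-\theta^2)F_n'(\theta)/n\ \ge0. \tag{6}$$

If $|\theta|\le1/\sqrt n$, then $\Pr(J=1)\ge3/4$ by Chebyshev's inequality, and $(1-\theta^2)^{(n+1)/2}\ge1/3$. By (1), the quantity in (6) is then at least $1/(6\sqrt n)$.

For the second moments, use $a^2=1$ and the independence of the blocks. With $s=\sqrt h|\theta|$, Hoeffding's inequality gives
$$\mathbb E[U^2\mid\theta]\le\frac2h,\qquad \mathbb E[V^2\mid\theta]\le\frac2{h^3}(1+s^2)^2e^{-(s-3)_+^2/2}\le\frac C{h^3}.$$

Let $S=\sum_{t\le T}\mathbb E[U_t\mid\text{past}]$, so that $S\ge\delta T/(6\sqrt n)$. Both $\sum_tU_t-S$ and $(n-2)\sum_tV_t-S$ are martingales with bounded increments. They are therefore $o(T)$ almost surely, which gives $\hat n\to n$.

Their second moments are at most $Cn^2T/h^3$. For the stated $T$, Chebyshev's inequality shows that with probability at least $3/4$, both have absolute value at most $\eta\delta T/(24\sqrt n)\le\eta S/4$. On this event, $(\hat n-2)/(n-2)\in[1-\eta,1+\eta]$. ∎

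### Proof of Theorem 4.2

A close call for $n$ has $|\theta|\le1/\sqrt{3n}$. Theorem 4.1 with $\eta=1/4$ thus applies under both types and gives the upper bound.

For the lower bound, give the observer $m$ shared and $m$ fresh rollouts. We use i.i.d. gaps with uniformly random signs. Let $y\in\{\pm1\}^{2m}$ list the observed rollouts, each multiplied by $a$. Negating the gap and all rollouts flips $a$ and preserves $y$. So $a$ is uniform and independent of $y$, and only the law of $y$ matters. Let $p_{c,x}$ be its density with respect to the uniform measure, under type $c\in\{n,3n\}$ and $|\theta|=x$.

*Fourier coefficients.* We claim that
$$|\hat p_{c,x}(S)|\le(x^2+d/n)^{d/2},\qquad d=|S|. \tag{7}$$
For even $d$, the coefficient is $x^d$. For odd $d$, it is $x^{d-s}\,\mathbb E_x[a\,\xi_1\cdots\xi_s]$, where $s$ is the number of shared rollouts in $S$. By symmetry, we may replace $\xi_1\cdots\xi_s$ by its average over all $s$-subsets of the $c$ rollouts. Two independent uniform $s$-subsets meet in $l$ points with probability at most $\binom sl(s/c)^l$. The average therefore has second moment at most
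$$\sum_l\binom sl(s/c)^lx^{2(s-l)}=(x^2+s/c)^s,$$
and Cauchy–Schwarz gives (7).

The coefficients of degree two equal $x^2$. Those of degree one equal $xF_c(x)$ for a fresh rollout. For a shared rollout they equal $xF_c(x)+(1-x^2)F_c'(x)/c$, by the computation leading to (6).

*Matching degrees one and two.* For a constant $A\ge1$, define
$$v_c(x)=\Big(\frac{nx^2}{A^2},\ \frac{\sqrt n\,xF_c(x)}A,\ \frac{\sqrt n\,(1-x^2)F_c'(x)}c\Big).$$
By (1), $v_c(0)=(0,0,p)$ for some $p\in[1/3,1]$. By (1) and (2), $v_c(iA/\sqrt n)$ is within $7e^{-A^2/2}$ of $(i^2,i,0)$ for $i=1,2,3$. These gaps are valid because we may assume $n\ge9A^2$.

Consider the tetrahedra with base vertices $(1,1,0),(4,2,0),(9,3,0)$ and apex $(0,0,p)$, for $p\in[1/3,1]$. A point $v^*$ slightly above the centroid of the base is interior to all of them. By compactness, they all contain a ball around $v^*$ of some absolute radius $3r$.

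Fix $A$ so that $7e^{-A^2/2}\le r$. Moving each vertex by at most $r$ changes the support function by at most $r$. Hence, for both types, the convex hull of $\{v_c(iA/\sqrt n):0\le i\le3\}$ contains the ball of radius $2r$ around $v^*$.

The close call $x_0=1/(4\sqrt n)$ has $\|v_c(x_0)\|\le2$. For a small absolute $\varepsilon_0>0$, the point $(v^*-\varepsilon_0v_c(x_0))/(1-\varepsilon_0)$ therefore lies in that ball. This gives laws $\mu_c$ on $[0,3A/\sqrt n]$ with mass $\varepsilon_0$ at $x_0$ and $\int v_c\,d\mu_c=v^*$.

The difference $\Delta=\int p_{n,x}\,d\mu_n-\int p_{3n,x}\,d\mu_{3n}$ has no Fourier coefficients of degree below three. By (7) and Bonami's inequality,
$$\|\Delta\|_4^2\le\sum_{d\ge3}3^d\Big(\frac{2em}d\Big)^d\Big(\frac{Cd}n\Big)^d\le C\Big(\frac mn\Big)^3 .$$

*Diluting the evidence.* Let $\alpha=\delta/\varepsilon_0\le1/2$ and $b=1/(2\sqrt m)$. Under type $c$, draw $|\theta|$ from $\mu_c$ with probability $\alpha$, and otherwise set $|\theta|=b$. Both processes are $\delta$-informative.

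Temporarily replace the action by $\operatorname{sign}\theta$ in the second case. By (2), this changes a $T$-step history with probability at most $Te^{-n/(8m)}$. The density of $y$ in that case becomes $q=\prod_i(1+by_i)$, and
$$\|1/q\|_2^2=\Big(\frac{1+b^2}{(1-b^2)^2}\Big)^{2m}\le C.$$
Both modified one-step densities are at least $q/2$, and they differ by $\alpha\Delta$. Their $\chi^2$ divergence is thus at most
$$2\alpha^2\,\mathbb E[\Delta^2/q]\le2\alpha^2\|\Delta\|_4^2\,\|1/q\|_2\le C\delta^2(m/n)^3 .$$

Since $\mathrm{KL}\le\chi^2$, Pinsker's inequality bounds the total variation distance between the original histories by
$$C\sqrt{T\delta^2(m/n)^3}+2Te^{-n/(8m)}.$$
Because $n\ge Cm\log(1/\delta)$, this is below $1/2$ whenever $T$ is at most a small constant times $(n/m)^3/\delta^2$. No test then succeeds with probability $3/4$ under both types. ∎

The proof of Theorem 4.3 rests on the following one-sided approximation.

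**Lemma A.1.** *There is an absolute constant $C_0$ with the following property. Let $j$ and $c$ be odd, let $\lambda\ge2$, and suppose that $N:=c/j\ge C_0\lambda$. Define $H(z)=e_c(F_j^{-1}(z))$ on $[-1,1]$. Then there is a nonnegative polynomial $g$ of degree at most $C_0N^{1/4}\lambda^{3/4}$ such that, on $[-1,1]$,*
$$g\ge H^2-e^{-\lambda}\qquad\text{and}\qquad(1-H)(g-H^2)\le e^{-\lambda}. \tag{8}$$

*Proof.* The function $H$ is decreasing. Since $|F_j(x)|\le\sqrt j|x|$, (2) gives
$$H(r)=1-H(-r)\le e^{-Nr^2/2}\qquad(0\le r\le1). \tag{9}$$

*Step 1: analytic continuation.* On the complex disc $|x|\le1/(2\sqrt j)$, (1) gives $|F_j'(x)/\kappa_j-1|\le e^{1/8}-1<1/2$. So on this disc, $F_j$ scales distances by a factor between $\kappa_j/2$ and $3\kappa_j/2$. As $\kappa_j/(4\sqrt j)>1/6$, Rouché's theorem gives an analytic inverse $X(z)$ on a neighborhood of $|z|\le1/6$. It is real for real $z$, and it satisfies
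$$|X|\le\tfrac12,\qquad|X|^2\ge\frac{4|z|^2}{9j},\qquad(\operatorname{Im}X)^2\le\frac{8(\operatorname{Im}z)^2}j .$$

For $|X|\le1/2$, the identity $|1-X^2|^2=1-2\operatorname{Re}X^2+|X|^4$ implies
$$|1-X^2|\le\exp\big(2(\operatorname{Im}X)^2-\tfrac78|X|^2\big).$$
Since $H'=-\frac{\kappa_c}{2\kappa_j}(1-X^2)^{(c-j)/2}$ and $c/2\le c-j\le c$, we obtain
$$|H'(z)|\le\sqrt N\exp\big(8N(\operatorname{Im}z)^2-N|z|^2/12\big)\qquad(|z|\le1/6). \tag{10}$$

*Step 2: approximation on $[-W,1]$.* Let $A\ge1$ be an absolute constant to be fixed in Step 3. Put
$$W=A\sqrt{\lambda/N},\qquad s=\sqrt W/A,$$
so that $Ns^2W=\lambda$ and $s^2\le W$. We choose $C_0$ after $A$, so we may assume $W\le1/100$. The constants $C_1,C_2$ below do not depend on $A$.

Let $z(\varphi)=-W+(1+W)(1-\cos\varphi)/2$ and $G(\varphi)=H(z(\varphi))$. On the rectangle $\varphi=p+iq$ with $|p|\le1/2$ and $0\le q\le s$, expanding the cosine gives
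$$|z|\le\tfrac16,\qquad|\operatorname{Im}z|\le|p|s,\qquad\operatorname{Re}z\ge p^2/5-2W,\qquad|z'|\le|p|+s .$$
Therefore
$$8(\operatorname{Im}z)^2\le40s^2(|z|+2W)\le|z|^2/24+10^4s^2W,$$
and (10) yields
$$|G'(\varphi)|\le(|p|+s)\sqrt N\exp\big(10^4\lambda-N|z|^2/24\big).$$

On the top side of the rectangle, split the integral at $p^2=20W$, beyond which $|z|\ge p^2/10$. This gives
$$\int_{-1/2}^{1/2}|G'(p+is)|\,dp\le Ce^{10^4\lambda}(\sqrt N\,W+1)\le Ae^{C_1\lambda}.$$
On the vertical sides, $\operatorname{Re}z\ge3/100$. For large $C_0$, it follows that $|G'|\le\omega:=e^{-3\lambda}/6$ on those sides. By (9), also $G(1/2)\le\omega$.

Define $\tilde G=G-G(1/2)$ on $[-1/2,1/2]$, and $\tilde G=0$ on the rest of $[-\pi,\pi]$. This function is even, continuous and piecewise smooth. By monotonicity of $H$, it is within $\omega$ of $G$ on $[-\pi,\pi]$.

To bound its Fourier coefficient $b_l$ for $l\ge1$, integrate by parts and move the contour to the other three sides of the rectangle:
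$$|b_l|=\frac1{2\pi l}\Big|\int_{-1/2}^{1/2}G'(\varphi)e^{il\varphi}\,d\varphi\Big|\le\frac1{2\pi l}\Big(Ae^{C_1\lambda-ls}+\frac{2\omega}l\Big).$$

Let $d=\lceil((C_1+4)\lambda+\log A)/s\rceil$. Since $ds\ge1$, we have $\sum_{l>d}e^{-ls}/l\le e^{-ds}$. The Fourier sum of order $d$ is even, so it is a polynomial $P$ of degree at most $d$ in $z$. It satisfies
$$|P-H|\le Ae^{C_1\lambda-ds}+3\omega\le e^{-3\lambda}\quad\text{on }[-W,1].$$
Moreover, $d\sqrt W\le C_2A^{3/2}\lambda$.

*Step 3: negative advantages.* Let $d'=\lceil2\lambda/\sqrt W\rceil$, and define
$$g(z)=P(z)^2+E(z),\qquad E(z)=e^{-3\lambda}\,\mathsf T_{d'}(1-2z)^2 .$$
On $[-W,1]$, we have $|P^2-H^2|\le3e^{-3\lambda}$. On $[-1,-W]$, we have $E\ge e^{-3\lambda}e^{4\lambda}/4\ge1\ge H^2$. This proves the first inequality in (8).

For the second, note that $E\le e^{-3\lambda}$ and $|P|\le2$ on $[0,1]$. At a negative point $z=-uW$, (5) and (9) give
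$$(1-H)E\le\exp\big(\lambda(-3+12\sqrt u-A^2u^2/2)\big),$$
$$(1-H)P^2\le4\exp\big(\lambda(4C_2A^{3/2}\sqrt u-A^2u^2/2)\big).$$
Fix $A$ so large that the first bound is at most $e^{-2\lambda}$ for all $u\ge0$, and the second is at most $e^{-3\lambda}$ for all $u\ge1$. Then on all of $[-1,1]$,
$$(1-H)(g-H^2)\le3e^{-3\lambda}+e^{-2\lambda}\le e^{-\lambda}.$$
Finally, $\deg g\le2\max\{d,d'\}\le C\lambda/\sqrt W\le C_0N^{1/4}\lambda^{3/4}$. ∎

### Proof of Theorem 4.3

Let $\lambda=2+\log(1/\beta)$, and note that $m/(3k)\le j\le m/k$. For $m/2<c\le K$, the ratio $N=c/j$ lies between $k/2$ and $3Kk/m$. By the choice of $k$,
$$N\ge C_0\lambda\qquad\text{and}\qquad C_0N^{1/4}\lambda^{3/4}\le k .$$
Lemma A.1 therefore supplies a polynomial $g_c$ of degree at most $k$.

By (8), $0\le g_c\le2$ on $[0,1]$, so its coefficients in the basis $\mathsf T_l(2z-1)$ have absolute value at most $4$. The absolute values of the monomial coefficients of $\mathsf T_l(2z-1)$ sum to $\mathsf T_l(3)\le6^l$. Hence $|\ell(c)|\le5\cdot6^k$.

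Under type $n$, action $a$ has probability $1-e_n(a\theta)$. Apply the first inequality in (8) to $g_c$, and apply the second to $g_n$ once for each action:
$$\mathbb E[\ell(c)\mid\theta]\ge\mathbb E[e_c(x)^2\mid\theta]-e^{-\lambda},\qquad\mathbb E[\ell(n)\mid\theta]\le\mathbb E[e_n(x)^2\mid\theta]+2e^{-\lambda}.$$
For types at most $m/2$, the loss is an unbiased estimate of the Brier loss, so the same bounds hold. Now (4) follows from (3) and $3e^{-\lambda}\le\beta$.

If $\beta=\delta/28800$ and $c\notin(n/3,3n)$, then Lemma 3.2 shows that each increment of $B[c]-B[n]$ has conditional mean at least $\beta$. The increments are bounded, so $\liminf_t(B[c]-B[n])/t\ge\beta$ almost surely. Thus
$$P_t(c)\le\exp\big(-(B[c]-B[n])/\tau(t)\big)\to0.$$
∎

### Proof of Theorem 4.4

*Upper bound.* Apply Theorem 4.3 with $K=3n$ and $\beta=\delta/28800$. Then $k=O(D)$, so $k\le m$ when $D\le m/C$. Output whichever of $n$ and $3n$ has the smaller total loss.

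Under either type, (4) and Lemma 3.2 show that the wrong type's excess loss has conditional mean at least $\beta$ per step. Its increments are bounded by $10\cdot6^k$. By Azuma's inequality, $C\,36^k/\beta^2\le e^{CD}$ steps suffice.

*Setup for the lower bounds.* Let $L=\log(1/\delta)$ and $k=\min\{m,\lfloor D/300\rfloor\}$. Since $n\ge Cm$, we may assume $D\ge1200$. Define
$$\rho=k(m/n)^{1/3},\qquad\Lambda=1+\rho,\qquad w=9\sqrt{\Lambda/n},\qquad R=\tfrac14\sqrt{k/m},\qquad x_0=\frac1{4\sqrt n}.$$
Then $\rho\le L/300$ and $\Lambda\le\min\{2k,2L\}$. In particular, $n\ge Cm$ implies $R\ge2w$. Direct substitution gives
$$\sigma:=4k\sqrt{w/R}=24\rho^{3/4}\Lambda^{1/4}\le\min\{24\Lambda,\ L/2\}.$$

We use i.i.d. gaps with uniformly random signs. Their magnitude is $x_0$ with probability $\delta$, and is otherwise drawn from a law on $[w,R]$ that depends on the type. Every such process is $\delta$-informative.

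*Matching moments.* We claim that the two laws on $[w,R]$ can be chosen so that the advantage has the same first $k$ moments under both types.

For each type, the attainable moment vectors form a compact convex set. Suppose these sets are disjoint. Strict separation gives a nonzero polynomial $g$ of degree at most $k$ such that, for all $x\in[w,R]$,
$$\delta G_n(x_0)+(1-\delta)G_n(x)>0>\delta G_{3n}(x_0)+(1-\delta)G_{3n}(x), \tag{11}$$
where $G_c(x)=(1-e_c(x))g(x)+e_c(x)g(-x)$.

Let $M=\max_{[w,R]}|g|>0$. For $x\in[w,R]$, the point $-x$ lies within $2x$ of this interval, whose length is at least $R/2$. By (5) and (2),
$$|g(-x)|\le Me^{24\Lambda\sqrt{x/w}},\qquad e_c(x)\le e^{-40\Lambda(x/w)^2}.$$
It follows that $|G_c-g|\le M/2$ on $[w,R]$ for both types.

The points $\pm x_0$ lie within $2w$ of the interval, so (5) also gives $|G_c(x_0)|\le Me^\sigma\le M\delta^{-1/2}$. As $\delta\le1/16$, (11) implies that $G_n>-M/3$ and $G_{3n}<M/3$ on $[w,R]$. Therefore $|g|\le5M/6$ on $[w,R]$. This contradicts the definition of $M$ and proves the claim.

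*From moments to observations.* Let $y\in\{\pm1\}^m$ list the observer's rollouts, each multiplied by $a$. As before, $a$ is uniform and independent of $y$. Given the advantage $x$, the density of $y$ is $\prod_i(1+xy_i)$. So the Fourier coefficients of degree $d$ of its unconditional density equal $\mathbb E[x^d]$.

These coefficients agree under the two types for $d\le k$, and they differ by at most $2R^d$ otherwise. By Cauchy–Schwarz and Parseval's identity, the one-step total variation distance is at most
$$\Big(\sum_{k<d\le m}\binom md R^{2d}\Big)^{1/2}\le\Big(\sum_{d>k}\Big(\frac{ek}{16d}\Big)^d\Big)^{1/2}\le2^{-k}.$$

If $D\ge300m$, then $k=m$ and the first sum is empty. The two laws coincide, which proves part 3. Otherwise, separation requires $T2^{-k}\ge1/2$, so $T\ge2^{k-1}\ge2^{D/600}$. This proves part 2. ∎
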